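# Limits to the Stability of Estimators Dominating the Moore-Penrose Estimator of a Precision Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $W$ be a $p\times p$ singular Wishart matrix with $n\ge2$ degrees of freedom and $p\ge n+2$. The precision matrix $\Sigma^{-1}$ is estimated from $W$ under the loss $\mathrm{tr}(\delta-\Sigma^{-1})^2W^2$. We determine how stable an estimator can be if it dominates the Moore-Penrose estimator $pW^+$ over all $\Sigma>0$. Let $A^*$ be the infimum of the constants $A$ for which a dominating estimator can satisfy $\|\delta\|\le A\|W^+\|$ in spectral norm. Then $p-A^*$ is of order $\min(n^{3/4}p^{1/4},n^{3/2})$, and $A^*$ is of order $(p-n)^2/p$. For each $n$, the exact value of $A^*$ is found when $p$ exceeds an explicit bound. A dominating estimator can remain bounded as the smallest nonzero eigenvalue of $W$ tends to zero if and only if $(p-n+1)^2\le n(n^2-1)/3$. We also show that the ridge estimators based on the arithmetic and geometric means never dominate $pW^+$, which settles the two cases left open by Kubokawa and Srivastava.

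*Key words and phrases:* Dominance, least favourable prior, lower bound, Moore-Penrose inverse, precision matrix, ridge estimator, singular Wishart distribution, stability.

## 1 Introduction

When the dimension exceeds the degrees of freedom, the simplest estimators of a normal precision matrix are multiples of the Moore-Penrose inverse $W^+$ of the Wishart matrix. They are unstable, because their size is governed by the smallest nonzero eigenvalue of $W$. Kubokawa and Srivastava (2005), cited below as KS, therefore looked for ridge-type estimators dominating the best multiple of $W^+$. They proved dominance for two of their four ridge functions and left the other two open. We ask how much stability any estimator can have without losing dominance.

To state the problem, let $W\sim\mathcal W_p(\Sigma,n)$ with $\Sigma>0$. Throughout, $n\ge2$ and $m=p-n\ge2$. The nonzero eigenvalues of $W$ are $\ell_1>\dots>\ell_n$, with unit eigenvectors $h_1,\dots,h_n$. An estimator is a measurable symmetric matrix function $\delta(W)$. As in the ridge analysis of KS, the loss is
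$$L_2(\delta,\Sigma)=\mathrm{tr}\,(\delta-\Sigma^{-1})^2W^2,$$
under which the best multiple of $W^+$ is $pW^+$. Put
$$\Delta(\Sigma,\delta)=E[L_2(\delta,\Sigma)-L_2(pW^+,\Sigma)].$$
We say that $\delta$ *dominates* $pW^+$ if $\Delta(\Sigma,\delta)\le0$ for all $\Sigma>0$, equality being allowed.

We use two measures of stability. The first compares spectral norms:
$$\|\delta(W)\|\le A\|W^+\|=A/\ell_n\quad\text{for all }W.\tag{1.1}$$
Let $A^*$ be the infimum of those $A$ for which some dominating estimator satisfies (1.1). The second is qualitative. For $1\le r\le n$, call $\delta$ *bounded at rank $r$* if it is bounded on every set $\{W:\ell_1\le K,\ \ell_r\ge1/K\}$. Such an estimator does not blow up when the $n-r$ smallest nonzero eigenvalues tend to zero.

Later work has given further sufficient conditions for dominance in singular models (Konno, 2009; Chételat and Wells, 2016; Tsukuma, 2016). It has also produced shrinkage estimators that are asymptotically optimal within given families (Wang, Pan, Tong and Zhu, 2015; Bodnar and Parolya, 2024; Bodnar, Derumigny and Parolya, 2026). Won, Lim, Kim and Rajaratnam (2013) obtain stability by clipping eigenvalues. To our knowledge, no lower bound on the size of a dominating estimator has been given.

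The closest work in method is that of Takemura and Sheena (2005). They study minimaxity in the nonsingular covariance problem by letting the population eigenvalues separate, and Sheena and Takemura (2007) let them separate in blocks. We combine this idea with diffuse priors on the scales, so that our bounds cover all measurable estimators. The exponent $3/4$ comes from covariance matrices for which about $n^{3/2}p^{-1/2}$ of the smallest sample eigenvalues stay together while the others separate.

Section 2 gives the lower bounds and estimators that match them. Section 3 treats ridge-type estimators, and Section 4 gives numerical values. The proofs are in the Appendix.

## 2 Stability of dominating estimators

Write
$$d_i=p+n+1-2i,\qquad Q=\frac{n(n^2-1)}3=\sum_{i=1}^nd_i^2-np^2,\qquad \rho=\{Q\min(p,Q)\}^{1/4}.$$
Thus $\rho$ is of order $\min(n^{3/4}p^{1/4},n^{3/2})$. The letter $C$ denotes a positive absolute constant, which may change from line to line.

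Our constructions are orthogonally equivariant, that is, of the form
$$\delta=\sum_{i=1}^n\frac{\psi_i(\ell)}{\ell_i}h_ih_i^t+\phi_0(\ell)(I_p-WW^+).\tag{2.1}$$
The loss does not involve $\phi_0$. With $\partial_i=\partial/\partial\ell_i$, define
$$\Lambda(\psi)=\sum_id_i\psi_i+2\sum_{i<j}\frac{\ell_j(\psi_i-\psi_j)}{\ell_i-\ell_j}+2\sum_i\ell_i\partial_i\psi_i .$$
Suppose that $\psi$ is locally Lipschitz and that $\psi_i$ and $\ell_i\partial_i\psi_i$ are bounded. The Stein-Haff identity of KS (their Lemma A.1 and Proposition 2.12) states that $E\sum_i\psi_i\ell_ih_i^t\Sigma^{-1}h_i=E\Lambda(\psi)$. Hence $\Delta=E\widehat\Delta$, where
$$\begin{aligned}\widehat\Delta&=|\psi|^2-2\Lambda(\psi)+np^2\\&=\sum_i(\psi_i-d_i)^2-Q-4\sum_{i<j}\frac{\ell_j(\psi_i-\psi_j)}{\ell_i-\ell_j}-4\sum_i\ell_i\partial_i\psi_i .\end{aligned}\tag{2.2}$$

### 2.1 Results for the spectral norm

The Stein type estimator of KS has $\psi_i=d_i$. Capping its eigenvalues at $A/\ell_n$ gives the estimator $\delta^C(A)$, defined by
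$$\psi_i=\min(d_i,\ A\ell_i/\ell_n),\qquad\phi_0=\psi_n/\ell_n .$$
For $A>0$ it is positive definite and satisfies (1.1).

**Proposition 2.1** *The estimator $\delta^C(A)$ dominates $pW^+$ in each of the following cases:*

(a) $A=p-\rho/4$.

(b) $A=p-n+1-\sqrt Q$ *and* $p\ge Q/8+3\sqrt Q/2+2n$.

The next bound requires neither equivariance nor smoothness.

**Proposition 2.2** *Assume that $\delta$ dominates $pW^+$ and satisfies* (1.1). *Then $A\ge p-n+1-\sqrt Q$. Moreover, for $k=1,\dots,n$,*
$$A\ge\big(\sqrt{m+k}-\sqrt k\big)^2-\sqrt{Q/k+p(k+1)}.\tag{2.3}$$

Taking $k$ near $\sqrt{Q/p}$ gives the first main result.

**Proposition 2.3** *For all $n\ge2$ and $p\ge n+2$,*
$$\rho/4\le p-A^*\le6\rho .$$
*If $p\ge Q/8+3\sqrt Q/2+2n$, then $A^*=p-n+1-\sqrt Q$.*

For $p\le n^3$, therefore, the largest uniform reduction in the norm of $pW^+$ is a fraction of order $(n/p)^{3/4}$. When $p/n$ is close to one, which is when $W^+$ is least stable, almost all of the norm can be removed.

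**Proposition 2.4** *For all $n\ge2$ and $p\ge n+2$,*
$$C^{-1}(p-n)^2/p\le A^*\le C(p-n)^2/p .$$

KS prove their dominance results under $L_2$ by checking that $\widehat\Delta\le0$ pointwise. That criterion cannot reach the order in Proposition 2.4 when $p/n\to1$.

**Proposition 2.5** *Assume that an estimator* (2.1) *with locally Lipschitz $\psi$ satisfies* (1.1) *and that $\widehat\Delta\le0$ almost everywhere. Then $A\ge p/C$.*

Under the Efron-Morris loss $L_1=\mathrm{tr}(\delta-\Sigma^{-1})^2W$, the best multiple of $W^+$ is $(p-n-1)W^+$. Here no uniform reduction of the norm is possible.

**Proposition 2.6** *If $\delta$ satisfies* (1.1) *and dominates $(p-n-1)W^+$ under $L_1$, then $A\ge p-n-1$.*

### 2.2 Results for bounded estimators

We return to $L_2$. Let $e_j$ be the $j$th elementary symmetric function of $\ell$, with $e_0=1$, and put
$$N_j=\frac1{e_j}\sum_{a=0}^{j-1}(-1)^ae_{j-1-a}W^a,\qquad\delta^{(r)}=2\sum_{j=1}^{r-1}N_j+d_rN_r .$$
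The matrix $N_j$ has eigenvalue $\partial_i\log e_j$ on $h_i$ and eigenvalue $e_{j-1}/e_j$ on the null space of $W$. So $\delta^{(r)}$ is positive definite. It is a rational function of $W$ with no pole at a nonnegative definite matrix of rank at least $r$, and hence it is bounded at rank $r$. The use of elementary symmetric functions as weights comes from Perron (1992).

**Proposition 2.7** *Let $1\le r\le n$. Over all estimators bounded at rank $r$,*
$$\min_\delta\ \sup_{\Sigma>0}\Delta(\Sigma,\delta)=\sum_{i>r}d_i^2-Q,$$
*and $\delta^{(r)}$ attains the minimum. In particular, a dominating estimator bounded at rank $n-1$ exists if and only if*
$$p\le n-1+\sqrt{n(n^2-1)/3}.$$

## 3 Ridge-type empirical Bayes estimators

For a positive measurable function $\hat\lambda=\hat\lambda(\ell)$, let $\delta^{EB}(\hat\lambda)=p(W+\hat\lambda I_p)^{-1}$. Its maximum risk difference is governed by the continuous function $F$ on $[0,n]$ given by
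$$F(j+f)=p\{j(p-2n+2j)+pf^2-2(n-1-2j)f\},\qquad j=0,\dots,n-1,\quad0\le f\le1 .$$
The critical dimension is
$$p_0=n-1+\sqrt{(n-1)^2+(n-3)^2},$$
which is about $(1+\sqrt2)n$.

### 3.1 Dominance for the four ridge functions

For $c>0$, KS consider
$$\hat\lambda_A=c\sum_i\ell_i,\qquad\hat\lambda_G=c\Big(\prod_i\ell_i\Big)^{1/n},\qquad\hat\lambda_H=c\Big/\sum_i\ell_i^{-1},$$
and, for $c<n$, the root $\hat\lambda_M$ of $\sum_i\lambda/(\ell_i+\lambda)=c$. They prove dominance for $\hat\lambda_H$ and $\hat\lambda_M$ when $c\le2(n-1)/p$.

**Proposition 3.1**

(a) *For $\hat\lambda=\hat\lambda_A$ or $\hat\lambda_G$, and for all $a,c>0$,*
$$\sup_\Sigma\Delta\big(\Sigma,a(W+\hat\lambda I_p)^{-1}\big)\ge np^2-(p+n-1)^2>0 .$$

(b) *We have $\sup_\Sigma\Delta(\Sigma,\delta^{EB}(\hat\lambda_M))=F(c)$. The condition $c\le2(n-1)/p$ is necessary for dominance exactly when $p>p_0$.*

(c) *For $p\ge2n$, the estimator $\delta^{EB}(\hat\lambda_H)$ dominates $pW^+$ if and only if $c\le2(n-1)/(p-2n+2)$.*

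(d) *For $p\ge2n+2$, the estimator $\delta^{EB}(\mathrm{tr}\,W/n)$ has larger risk than $pW^+$ at every $\Sigma$.*

The estimator in (d) is one of those that KS recommend for classification.

### 3.2 Dominance for arbitrary ridge functions

**Proposition 3.2** *A dominating estimator $\delta^{EB}(\hat\lambda)$ that is bounded at rank $n-1$ exists if and only if $p\le p_0$. If $p>p_0$, every dominating $\delta^{EB}(\hat\lambda)$ satisfies*
$$\inf_\ell\frac{\hat\lambda}{\ell_n+\hat\lambda}\le\frac{2(n-1)}p.\tag{3.1}$$

These ridge estimators thus lose boundedness at $p\approx2.41n$, whereas $\delta^{(n-1)}$ dominates up to $p\approx n^{3/2}/\sqrt3$. For $p>p_0$, (3.1) shows that (1.1) requires $A\ge p-2(n-1)$, even if it is imposed only on the range of $W$. The reduction $2(n-1)$ is of smaller order than $\rho$ when $n$ and $p/n$ both grow.

## 4 Numerical values and comments

Table 1 evaluates the exact results at dimensions like those in the simulations of KS. A dash means that the exact formula in Proposition 2.3 does not apply.

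Table 1: Limits compatible with dominance under $L_2$.

| $(n,p)$ | $A^*$ | largest $n-r$ | largest $c$ for $\hat\lambda_M$ | $2(n-1)/p$ |
|---|---|---|---|---|
| (5, 50) | 39.68 | 0 | 0.16 | 0.16 |
| (5, 100) | 89.68 | 0 | 0.08 | 0.08 |
| (30, 50) | – | 9 | 5.76 | 1.16 |
| (50, 100) | – | 11 | 3.50 | 0.98 |

The values of $c$ that give dominance need not form an interval. In the last row they form four intervals, the last two being $[2.1,2.8]$ and $[3.36,3.5]$.

We have not found the sharp constants in Proposition 2.4, or in Proposition 2.3 outside its exact range. The lower bound in Proposition 2.4 uses only $\Sigma=I_p$, but most of the other necessary conditions use very ill-conditioned $\Sigma$. They rely on dominance being required over the whole parameter space, as it is in KS.

## A Appendix

Write $W=\Sigma^{1/2}ZZ^t\Sigma^{1/2}$, where $Z$ is a $p\times n$ standard normal matrix with rows $z_1^t,\dots,z_p^t$. The $\ell_i$ are the eigenvalues of $Z^t\Sigma Z$. Let $v_i$ be the corresponding unit eigenvectors and put
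$$T_i=\ell_ih_i^t\Sigma^{-1}h_i=|Zv_i|^2 .$$
Since $\sum_iT_i=\mathrm{tr}\,Z^tZ$, every estimator (2.1) satisfies
$$\Delta=E\Big[|\psi|^2-2\sum_i\psi_iT_i\Big]+np^2 .\tag{A.1}$$

We use the following facts about $V\sim\mathcal W_a(I_a,b)$ with $b\ge a$. By Davidson and Szarek (2001, Theorem II.13),
$$E\lambda_{\min}(V)\ge(\sqrt b-\sqrt a)^2,\qquad E\lambda_{\max}(V)^4\le Cb^4 .\tag{A.2}$$
By Halko, Martinsson and Tropp (2011, Proposition A.3), for $a\ge2$ and $x>0$,
$$P\{\lambda_{\min}(V)^{-1}\ge x\}\le\Big\{\frac{e^2b}{(b-a+1)^2x}\Big\}^{(b-a+1)/2}.\tag{A.3}$$
Integration gives $E\lambda_{\min}(V)^{-1}\le Cb/(b-a)^2$ when $b-a\ge2$.

### A.1 A lower bound for the maximum risk

**Lemma A.1** *Suppose that $\delta$ satisfies* (1.1), *or is bounded at rank $r$. Then some estimator* (2.1) *has the same property and no larger maximum risk difference. This holds under both $L_2$ and $L_1$.*

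**Proof.** Let $\bar\delta(W)=\int O^t\delta(OWO^t)O\,dO$, where $dO$ is Haar measure on the orthogonal group. The integrand is bounded, and averaging preserves both properties. The losses are convex and invariant, and $W^+$ is equivariant. Hence $\Delta(\Sigma,\bar\delta)\le\int\Delta(O\Sigma O^t,\delta)\,dO$, and likewise under $L_1$. Finally, $\bar\delta$ is equivariant, so $\bar\delta(W)$ commutes with every orthogonal matrix that commutes with $W$. This gives the form (2.1). ∎

We now define the priors. Fix $1\le k\le n$, and put $\nu=n-k$ and $q=p-\nu=m+k$. For $M=1,2,\dots$, let $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_p)$, where
$$\log\sigma_i=-\theta_i-MU_i\quad(i\le\nu+1),\qquad\sigma_{\nu+1}=\dots=\sigma_p .$$
The $U_i$ are independent and uniform on $(0,1)$, and independent of $Z$. The constants $\theta_i=\theta_i(M)$ are arbitrary subject to $\theta_{i+1}-\theta_i\ge2M$. Thus $\sigma_{i+1}/\sigma_i\le e^{-M}$ for $i\le\nu$. Write $E_M$ for expectation over $\Sigma$ and $Z$.

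Let $u_1,\dots,u_\nu$ be the Gram-Schmidt vectors of $z_1,\dots,z_\nu$. Let the columns of the $n\times k$ matrix $N$ complete them to an orthonormal basis. By the Bartlett decomposition, the variables
$$g_i=(z_i^tu_i)^2\sim\chi^2_{n-i+1},\qquad g_i'=\sum_{a>i}(z_a^tu_i)^2\sim\chi^2_{p-i}\quad(i\le\nu),\qquad S=N^tZ^tZN\sim\mathcal W_k(I_k,q)$$
are independent. Let $w=(w_1,\dots,w_k)$ be the decreasing eigenvalues of $S$. The trace $\mathrm{tr}\,S\sim\chi^2_{kq}$ is independent of $w/\mathrm{tr}\,S$.

**Lemma A.2** *As $M\to\infty$, almost surely,*
$$\ell_i/\sigma_i\to g_i,\quad T_i\to g_i+g_i'\quad(i\le\nu),\qquad\ell_{\nu+j}/\sigma_{\nu+1}\to w_j,\quad T_{\nu+j}\to w_j\quad(j\le k).$$
*If $\eta(Z)$ is integrable and $E[\eta\mid w/\mathrm{tr}\,S]=0$, then*
$$\sup_{|f|\le1}\big|E_M[f(\ell)\eta(Z)]\big|\to0,\tag{A.4}$$
*where the supremum is over measurable functions.*

**Proof.** By the Cauchy-Binet formula, the $j$th exterior power of $Z^t\Sigma Z$ is $\sum_{|J|=j}\sigma_Jz_Jz_J^t$, where $\sigma_J=\prod_{a\in J}\sigma_a$ and $z_J=\bigwedge_{a\in J}z_a$. Divide it by $\sigma_1\cdots\sigma_j$. A coefficient then equals one if $J\supset\{1,\dots,\min(j,\nu)\}$, and is at most $e^{-M}$ otherwise.

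The largest eigenvalue of the limit is $g_1\cdots g_j$ for $j\le\nu$, and $g_1\cdots g_\nu w_1\cdots w_{j-\nu}$ for $j>\nu$. It is simple on an open set of $Z$ of full measure. Hence the eigenvalue $\ell_1\cdots\ell_j/(\sigma_1\cdots\sigma_j)$ converges, and so does the eigenvector $v_1\wedge\dots\wedge v_j$ up to sign. It follows that the $v_i$ converge up to sign to $u_1,\dots,u_\nu$ and to the eigenvectors of $NSN^t$ belonging to $w_1,\dots,w_k$. This proves the first assertion.

Simple eigenvalues depend smoothly on the matrix. So the maps $G_\sigma(Z)=(\log(\ell_i/\sigma_i))_{i\le n}$ converge locally in $C^1$ on the same open set to $G(Z)=(\log g,\log w)$, uniformly over the support of the prior. The map $G$ is a submersion there: rescaling $z_i$ changes only $g_i$, and the last $q$ rows move $w$ freely. Consequently
$$\sup_{|f|\le1}\big|E[\eta(Z)\{f(G_\sigma(Z))-f(G(Z))\}]\big|\to0\tag{A.5}$$
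uniformly in $\sigma$. To verify this, use approximation in $L^1$ and a partition of unity to reduce to a continuous $\eta$ supported in a small ball. On that ball, complete $G$ to a diffeomorphism by adding linear coordinates. The same coordinates complete $G_\sigma$ for large $M$. The change of variables formula then shows that the image densities converge in $L^1$.

By (A.5), in (A.4) we may replace $\ell$ by $(\sigma_1g_1,\dots,\sigma_\nu g_\nu,\sigma_{\nu+1}w)$, extending $f$ by zero to unordered vectors. Given $Z$, the vector $(\log\sigma_i)_{i\le\nu+1}$ is uniform on a cube of side $M$. Translating it by $(\log g_1,\dots,\log g_\nu,\log\mathrm{tr}\,S)$ changes its law by $o(1)$ in total variation. By dominated convergence, we may therefore replace $\ell$ by $(\sigma_1,\dots,\sigma_\nu,\sigma_{\nu+1}w/\mathrm{tr}\,S)$. The expectation is then zero. ∎

**Lemma A.3** *Let $\tau_i=d_i$ for $i\le\nu$, and $\tau_i=kq\,\ell_i/\sum_{j>\nu}\ell_j$ for $i>\nu$. Every estimator* (2.1) *satisfies*
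$$\sup_\Sigma\Delta\ge\limsup_{M\to\infty}E_M|\psi-\tau|^2-Q-q(k-1)(k+2).\tag{A.6}$$
*Also $E_M\tau_n\to Ew_k$. For $k=1$ we have $\tau=d$, so that*
$$\sup_\Sigma\Delta\ge\limsup_{M\to\infty}E_M|\psi-d|^2-Q .\tag{A.7}$$

**Proof.** The vector $\tau$ is bounded and $0\le T_i\le\mathrm{tr}\,Z^tZ$. By Lemma A.2, $T_i-\tau_i$ converges in $L^1$ to $g_i+g_i'-d_i$ for $i\le\nu$, and to $(\mathrm{tr}\,S-kq)w_{i-\nu}/\mathrm{tr}\,S$ for $i>\nu$. Each limit has conditional mean zero given $w/\mathrm{tr}\,S$.

Put $\bar T=E_M[T\mid\ell]$. Applying (A.4) with $f=\mathrm{sign}(\bar T_i-\tau_i)$ gives $\bar T-\tau\to0$ in $L^1$. The fourth moments are bounded, so the convergence also holds in $L^2$. Averaging (A.1) over the prior gives
$$\sup_\Sigma\Delta\ge E_M|\psi-\bar T|^2-E_M|\bar T|^2+np^2,$$
and we may replace $\bar T$ by $\tau$ in the limit.

The independence of $\mathrm{tr}\,S$ and $w/\mathrm{tr}\,S$ gives $E_M\tau_n\to Ew_k$ and
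$$E_M\sum_{i>\nu}\tau_i^2\to\frac{(kq)^2E\,\mathrm{tr}\,S^2}{E(\mathrm{tr}\,S)^2}=\frac{k^2q^2(q+k+1)}{kq+2}\le kq^2+q(k-1)(k+2).$$
The average of $d_{\nu+1},\dots,d_n$ is $q$, so $kq^2\le\sum_{i>\nu}d_i^2$. Since $|d|^2=np^2+Q$, (A.6) follows. ∎

### A.2 Proofs of the propositions

By Lemma A.1, the lower bounds need only be proved for estimators (2.1). For these, (1.1) gives $|\psi_i|\le A\ell_i/\ell_n$.

**Proof of Proposition 2.1.** Let $J=\{i:A\ell_i/\ell_n<d_i\}$, $k=|J|$ and $\varepsilon_i=d_i-\psi_i$. We have $\psi_1\ge\dots\ge\psi_n$ and $\partial_i\psi_i\ge0$, so all summands in the last two sums of (2.2) are nonnegative. If $k=0$, then $\widehat\Delta\le-Q$.

Suppose $k\ge1$. Each pair in $J$ contributes at least $A$ to the first of those sums, and each $i\in J\setminus\{n\}$ contributes at least $A$ to the second. Thus, almost everywhere,
$$\widehat\Delta\le\sum_{i\in J}\varepsilon_i^2-Q-2(k-1)(k+2)A .\tag{A.8}$$

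(a) Put $t=\rho/4$. Since $\rho\le p$, we have $A\ge p/2$. For $i\in J$ we have $\varepsilon_i\le t+(n+1-2i)_+$, and $\sum_i(n+1-2i)_+^2=Q/2$. The inequality $(x+y)^2\le3x^2+3y^2/2$ therefore gives
$$\widehat\Delta\le3kt^2-Q/4-(k-1)(k+2)p .$$
For $k=1$ this is negative, because $t^2\le Q/16$. For $k\ge2$ we have $(k-1)(k+2)\ge k^2$, and
$$3kt^2-pk^2\le\frac{9t^4}{4p}\le\frac{9Q}{1024}.$$
So it is again negative.

(b) Put $s=\sqrt Q$. Now $n\in J$ and $\varepsilon_n=s$. Also $\varepsilon_i\le\varepsilon_{i+1}+2$, and $\varepsilon_i=0$ outside $J$. By induction, the $j$th largest index $i$ in $J$ has $\varepsilon_i\le s+2j-2$. Since $2(k-1)(k+2)=\sum_{j=2}^k4j$, (A.8) gives
$$\widehat\Delta\le\sum_{j=2}^k\{(s+2j-2)^2-4jA\}.$$
For $2\le j\le n$, the assumption on $p$ yields
$$\frac{(s+2j-2)^2}{4j}=j+s-2+\frac{(s-2)^2}{4j}\le n+\frac Q8+\frac s2\le A .$$
Hence $\widehat\Delta\le0$. ∎

**Proof of Proposition 2.2.** Since $\psi_n\le A$, (A.7) gives $(d_n-A)_+^2\le Q$. This is the first assertion.

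For general $k$ and $i>\nu$, we have $\tau_i-\psi_i\ge(\ell_i/\ell_n)(\tau_n-A)$. Hence $|\psi-\tau|^2\ge k(\tau_n-A)_+^2$. By (A.6) and Jensen's inequality,
$$k(Ew_k-A)_+^2\le Q+q(k-1)(k+2)\le Q+pk(k+1).$$
Now (2.3) follows from (A.2). ∎

**Proof of Proposition 2.3.** Proposition 2.1(a) gives $p-A^*\ge\rho/4$. If $p>Q$, then $\rho=\sqrt Q$, and Proposition 2.2 gives $p-A^*\le n-1+\rho$.

If $p\le Q$, take $k=\lfloor\sqrt{Q/p}\rfloor$, which lies between $1$ and $n$. Then $pk\le\rho^2$, $Q/k\le2\rho^2$ and $p(k+1)\le2\rho^2$. So (2.3) gives $A^*\ge m+2-4\rho$.

In both cases $p-A^*\le n-1+4\rho$. Moreover $n-1\le2\rho$, because $Q\ge(n-1)^2$ and $pQ\ge(n-1)^4/3$. The exact formula follows from Propositions 2.1(b) and 2.2. ∎

**Proof of Proposition 2.4.** For the lower bound take $\Sigma=I_p$, so that $T_i=\ell_i$. Then $\psi_i^2-2\psi_i\ell_i\ge-\ell_i^2\min(1,2A/\ell_n)$. Dominance, the Cauchy-Schwarz inequality and (A.1)–(A.3) give
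$$np^2\le n(E\ell_1^4)^{1/2}(2A\,E\ell_n^{-1})^{1/2}\le Cnp^2(Ap/m^2)^{1/2}.$$
Thus $A\ge m^2/(Cp)$.

We turn to the upper bound. If $m>n/4$, then $A^*\le p\le25m^2/p$. So assume $m\le n/4$, and put $k=\lfloor n/4\rfloor\ge2$, $\nu=n-k$ and $q=m+k$. We first show that
$$E[\ell_n/\ell_\nu]\le Cm^2/n^2\quad\text{for every }\Sigma .\tag{A.9}$$

We may take $\Sigma$ diagonal with $\sigma_1\ge\dots\ge\sigma_p$. Let $Z_1$ consist of the first $\nu$ rows of $Z$, and define $S$ and $w$ as in Section A.1. Since $Z^t\Sigma Z\ge\sigma_\nu Z_1^tZ_1$, we have $\ell_\nu\ge\sigma_\nu\lambda_{\min}(Z_1Z_1^t)$. Restricting $Z^t\Sigma Z$ to the kernel of $Z_1$ gives $\ell_n\le\sigma_\nu w_k$. As $S$ is independent of $Z_1$, (A.3) yields
$$E[\ell_n/\ell_\nu]\le Cnk^{-2}Ew_k .$$

Write $S=X^tX$ with $X$ a $q\times k$ standard normal matrix, and regress the first column of $X$ on the others. The residual sum of squares $R\sim\chi^2_{m+1}$ is independent of the coefficient vector $\hat\beta$. Also $|\hat\beta|^2$ is distributed as the ratio of independent $\chi^2_{k-1}$ and $\chi^2_{m+2}$ variables. The Rayleigh quotient of $S$ at $(1,-\hat\beta^t)^t$ gives $w_k\le R/(1+|\hat\beta|^2)$. Hence $Ew_k\le(m+1)(m+2)/(q+1)$, which proves (A.9).

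Now take $\phi_0=0$, $\psi_i=d_i$ for $i\le\nu$, and $\psi_i=0$ for $i>\nu$. This estimator has norm at most $2p/\ell_\nu$. By (2.2),
$$\Delta\le\sum_{i>\nu}d_i^2-Q\le\frac n4\Big(\frac{3n}4\Big)^2-\frac{n^3}4=-\frac{7n^3}{64}.$$
Replace it by zero on the event $D=\{2p\ell_n>A\ell_\nu\}$. The resulting estimator satisfies (1.1). By (A.1), Markov's inequality and (A.9), the replacement increases the risk by at most
$$4pE[1_D\,\mathrm{tr}\,Z^tZ]\le Cn^3P(D)^{1/2}\le Cn^3\{m^2/(pA)\}^{1/2}.$$
This is below $7n^3/64$ when $A$ is a sufficiently large absolute multiple of $m^2/p$. ∎

**Proof of Proposition 2.5.** We integrate the pointwise inequality against a different distribution. Let $\ell$ be the eigenvalues of a $\mathcal W_n(I_n,2p)$ matrix. Let $0\le\chi\le1$ be smooth with compact support in $\{\ell_1>\dots>\ell_n>0\}$. The Stein-Haff identity in dimension $2p$, at $\Sigma=I_{2p}$, gives
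$$E\Lambda(\chi\psi)=E\Big[\chi\sum_i\psi_i(\ell_i-p)\Big].$$
By assumption $np^2\le2\Lambda(\psi)$ almost everywhere. Also $\chi\Lambda(\psi)=\Lambda(\chi\psi)-2\sum_i\ell_i\psi_i\partial_i\chi$. Therefore
$$np^2E\chi\le2An\,E\frac{\ell_1(\ell_1+p)}{\ell_n}+4A\,E\Big[\frac{\ell_1}{\ell_n}\sum_i|\ell_i\partial_i\chi|\Big].$$

Choose $\chi$ to cut off the gaps $\log(\ell_i/\ell_{i+1})$ at scale $\epsilon$, and the values $|\log\ell_i|$ beyond $1/\epsilon$, and let $\epsilon\to0$. The gap cutoffs have derivatives $O(1/\epsilon)$ on sets of weighted probability $O(\epsilon^2)$, because the density vanishes linearly at equal eigenvalues. The other cutoffs have bounded derivatives in $\log\ell$ on sets of vanishing weighted probability. So the last term tends to zero, while $E\chi\to1$.

By (A.2) and (A.3), $E\ell_1^4\le Cp^4$ and $E\ell_n^{-2}\le Cp^{-2}$. Hence $np^2\le CAnp$. ∎

**Proof of Proposition 2.6.** Put $a=m-1$. The difference of the $L_1$-losses is
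$$\sum_i\ell_i^{-1}\{(\psi_i-T_i)^2-(a-T_i)^2\}.$$
Multiply it by $\sigma_n$ and apply $E_M$ with $k=1$. By dominance, the result is nonpositive.

We have $\sigma_n/\ell_i\le\lambda_{\min}(Z^tZ)^{-1}$, which belongs to $L^{5/4}$ by (A.3). Together with $T_i\le\mathrm{tr}\,Z^tZ$, this justifies the following uses of dominated convergence. For $i<n$, the $i$th term is at least $-(\sigma_n/\ell_i)(a-T_i)^2$, whose expectation tends to zero. For $i=n$, we have $\sigma_n/\ell_n\to1/w_1$ and $\sigma_nT_n/\ell_n\to1$ in $L^1$. Here $w_1\sim\chi^2_{m+1}$, so $E[1/w_1]=1/a$.

Since $|\psi_n|\le A$, we may apply (A.4) with $\eta=1/w_1-1/a$. The expectation of the $n$th term is then $E_M(\psi_n-a)^2/a+o(1)$. If $A<a$, its lower limit is positive, a contradiction. ∎

**Proof of Proposition 2.7.** For the lower bound use (A.7). The case $r=n$ is immediate, so let $r<n$. Fix $M$ and $\theta_1,\dots,\theta_r$, and let $\theta_{r+1},\dots,\theta_n\to\infty$. If $Z_1$ consists of the first $r$ rows of $Z$, then
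$$\sigma_r\lambda_{\min}(Z_1Z_1^t)\le\ell_r\le\ell_1\le\sigma_1\|Z\|^2,\qquad\ell_{r+1}\le\sigma_{r+1}\|Z\|^2 .$$
So $\|\delta\|$ is bounded in probability, and $|\psi_i|\le\ell_{r+1}\|\delta\|\to0$ in probability for $i>r$. We can therefore choose the $\theta_i(M)$ so that
$$\psi_i\to0\ \text{ in probability as }M\to\infty,\qquad i>r .\tag{A.10}$$
Then (A.7) gives $\sup_\Sigma\Delta\ge\sum_{i>r}d_i^2-Q$.

For the upper bound, draw a $j$-element subset $J$ of $\{1,\dots,n\}$ with probability $\prod_{i\in J}\ell_i/e_j$. Put $\pi^j_i=P(i\in J)=\ell_i\partial_i\log e_j$. Direct calculation gives
$$\sum_i\pi_i^j=j,\qquad\ell_i\partial_i\pi_i^j=\pi_i^j(1-\pi_i^j),\qquad\frac{\ell_a\pi_a^j-\ell_b\pi_b^j}{\ell_a-\ell_b}=P(J\cap\{a,b\}\ne\emptyset).$$
Every such $J$ meets exactly $\sum_{i\le j}(n-i)$ pairs. Since
$$\Lambda(\psi)=(m+1)\sum_i\psi_i+2\sum_{a<b}\frac{\ell_a\psi_a-\ell_b\psi_b}{\ell_a-\ell_b}+2\sum_i\ell_i\partial_i\psi_i,$$
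we obtain $\Lambda(\pi^j)\ge\sum_{i\le j}d_i$.

The estimator $\delta^{(r)}$ has $\psi=\sum_{j\le r}\alpha_j\pi^j$, where $\alpha_j>0$ and $\sum_{j=i}^r\alpha_j=d_i$. Hence $\Lambda(\psi)\ge\sum_{i\le r}d_i^2$. Also
$$|\psi|^2\le\sum_{j,j'\le r}\alpha_j\alpha_{j'}\min(j,j')=\sum_{i\le r}d_i^2 .$$
By (2.2), $\widehat\Delta\le np^2-\sum_{i\le r}d_i^2=\sum_{i>r}d_i^2-Q$. ∎

**Proof of Proposition 3.1.** Put $b_i=\hat\lambda/(\ell_i+\hat\lambda)$ and $B=\sum_ib_i$. The estimator $\delta^{EB}(\hat\lambda)$ has $\psi_i=p(1-b_i)$.

Under the priors with $k=1$, we have $b_i(1-b_{i+1})\le\ell_{i+1}/\ell_i\to0$. Every limit point of $b$ therefore has the form $(0,\dots,0,f,1,\dots,1)$. At such a point, with $j$ entries following $f$, direct calculation gives $|\psi-d|^2-Q=F(j+f)$. By compactness and (A.7), every ridge function satisfies
$$\sup_\Sigma\Delta(\Sigma,\delta^{EB}(\hat\lambda))\ge\limsup_{M\to\infty}E_MF(B).\tag{A.11}$$
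For the four ridge functions of KS, (2.2) becomes their formula (3.5):
$$\widehat\Delta/p=(p+2)|b|^2+2B^2-2(n+1)B+4\sum_i(1-b_i)^2\partial_i\hat\lambda .\tag{A.12}$$

(a) We have $\hat\lambda_A/\ell_2\ge c\ell_1/\ell_2\to\infty$. For $\hat\lambda_G$, fix $M$ and $\theta_2,\dots,\theta_n$, and let $\theta_1\to-\infty$. Then $\ell_1\to\infty$, while
$$\sigma_n\lambda_{\min}(Z^tZ)\le\ell_n\le\ell_2\le\sigma_2\|Z\|^2 .$$
So $\theta_1(M)$ can be chosen to make $\hat\lambda_G/\ell_2\to\infty$ in probability.

In both cases $\psi_i=a\ell_i/(\ell_i+\hat\lambda)\to0$ in probability for $i\ge2$. By (A.7),
$$\sup_\Sigma\Delta\ge\sum_{i\ge2}d_i^2-Q=np^2-(p+n-1)^2 .$$
This is positive because $p>\sqrt n+1$.

(b) Here $B=c$, so (A.11) gives $\sup_\Sigma\Delta\ge F(c)$. Implicit differentiation gives $\partial_i\hat\lambda_M=b_i^2/\sum_ab_a(1-b_a)$. As in KS, the last sum in (A.12) is then at most $\sum_ib_i(1-b_i)=c-|b|^2$. Write $c=j+f$ with $j=\lfloor c\rfloor$. Since $0\le b_i\le1$, we have $|b|^2\le j+f^2$. Thus
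$$\widehat\Delta\le p\{(p-2)(j+f^2)+2c^2-2(n-1)c\}=F(c).$$

Next,
$$\min_{0\le f\le1}F(j+f)=jp(p-2n+2j)-(n-1-2j)_+^2,$$
and $p>p_0$ is equivalent to $p(p-2n+2)>(n-3)^2$. If $p>p_0$, the minimum is positive for every $j\ge1$, and so
$$\{x\in[0,n]:F(x)\le0\}=[0,\ 2(n-1)/p].\tag{A.13}$$
If $n+2\le p\le p_0$, then $n\ge4$. The value $c_0=1+(n-3)/p$ exceeds $2(n-1)/p$ and satisfies $F(c_0)\le0$.

(c) Under the same priors, $B\to c/(1+c)$. By (A.11), dominance requires $pc/(1+c)\le2(n-1)$, which is the stated condition.

Conversely, assume this condition. Then $c\le n-1$, because $p\ge2n$. We have $(1-b_i)^2\partial_i\hat\lambda_H=b_i^2/c$ and $\sum_ib_i/(1-b_i)=c$. Put $\beta=|b|^2/B$. Jensen's inequality with weights $b_i/B$ gives $B\le c(1-\beta)$. As $\beta\le B$, it follows that $\beta\le c/(1+c)$. By (A.12),
$$\frac{\widehat\Delta}{pB}\le(p+2+4/c)\beta+2c(1-\beta)-2(n+1).$$
The right side is affine in $\beta$. At $\beta=0$ it equals $2(c-n-1)<0$. At $\beta=c/(1+c)$ it equals $pc/(1+c)-2(n-1)\le0$. Hence $\widehat\Delta\le0$.

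(d) Jensen's inequality gives $B\ge n/2$. Also $|b|^2\ge B^2/n$, and the last sum in (A.12) is positive. So
$$\frac{\widehat\Delta}{pB}>\frac{p+2+2n}2-2(n+1)\ge0 .$$
∎

**Proof of Proposition 3.2.** Suppose $p\le p_0$, and take $\hat\lambda_M$ with $c=c_0>1$. The estimator dominates $pW^+$ by Proposition 3.1(b). Since $(n-1)b_{n-1}\ge c_0-1$, we have $\hat\lambda_M\ge(c_0-1)\ell_{n-1}/(n-1)$. The estimator is therefore bounded at rank $n-1$.

Suppose $p>p_0$. If $\delta^{EB}(\hat\lambda)$ is bounded at rank $n-1$, then (A.10) provides priors under which $b_n\to1$ in probability. Since $B\ge b_n$, (A.11) gives $\sup_\Sigma\Delta\ge\min_{[1,n]}F>0$. If (3.1) fails, then $B\ge\inf_\ell b_n>2(n-1)/p$. In that case (A.11) and (A.13) again give $\sup_\Sigma\Delta>0$. ∎
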